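\documentclass{article}

\usepackage{fullpage}
\usepackage{parskip}
\usepackage[T1]{fontenc}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\argmax}{\operatorname*{arg\,max}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}

\title{Simple Potential-Free Proof of Logarithmic Regret\\ for Contextual Recommendation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In contextual recommendation, a learner must suggest good actions to a user whose choices are visible but whose utilities are not.
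Sakaue~(2026) proved that CoRectron, a second-order perceptron for this problem, satisfies a log-determinant regret bound in every Hilbert space.
That proof follows a quadratic potential through rank-one updates and then invokes the elliptical potential lemma.
We derive the same theorem, with the same constants and in the same generality, from one application of Bessel's inequality.
The idea is to represent the user's preference and the $T$ rounds by $T+1$ explicit orthogonal vectors.
The argument needs no potential, no induction over rounds, and none of the Sherman--Morrison, Woodbury, or Schur complement formulas.
It also covers suboptimal feedback.
\end{abstract}

\section{Introduction}
People often reveal which option they prefer without revealing by how much.
\emph{Contextual recommendation}, or \emph{online inverse linear optimization}, asks how well a learner can advise a user on the basis of such choices alone \cite{BPS17,GGK21,BFL25}.

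In round $t$, the learner suggests an element $\hat x_t$ of an action set in a Hilbert space $\VV$, and the user picks an element $x_t$ of the same set.
A hidden vector $u\in\VV$ determines the user's utility.
Writing $g_t=\hat x_t-x_t$ for the \emph{residual}, the utility that the suggestions forgo over $T$ rounds is the regret $R_T(u)=-\sum_{t=1}^T\ip{u}{g_t}$.

Sakaue \cite[Theorem~1]{Sak26} showed that the projection-free algorithm CoRectron, run with any $\lambda>0$, guarantees
\[
  R_T(u)\le\norm{u}_{A_T}\sqrt{\log\det(\Id_T+\lambda^{-1}K_T)},
\]
where $K_T$ is the Gram matrix of the residuals and $\norm{u}_{A_T}^2=\lambda\norm{u}^2+\sum_t\ip{u}{g_t}^2$.
For bounded instances in $\R^d$ with optimal feedback, this gives $O(d\log T)$ regret.
The proof consists of two round-by-round calculations, one for a quadratic potential and one for the determinant.
Both rest on formulas for the inverse of a perturbed operator.
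This leads to our question: \emph{is there a direct reason for the bound that makes both calculations unnecessary?}

\begin{table}[t]
  \centering
  \caption{Ingredients of the two proofs. Both also use $\ip{\hat w_t}{g_t}\ge0$ and $1-1/x\le\log x$.}
  \label{tab:comparison}
  \medskip
  \small
  \begin{tabular}{lll}
    \toprule
    Step & Sakaue \cite{Sak26} & This paper\\
    \midrule
    From the regret & Cauchy--Schwarz against a potential, & An orthogonality check,\\
    to a sum over rounds & Sherman--Morrison (twice), expansion of & Bessel's inequality\\
    & the potential's increment, telescoping & \\
    \midrule
    From that sum & Woodbury identity, Schur complement, & A unit triangular matrix\\
    to the determinant & recursion on leading minors & has determinant one\\
    \bottomrule
  \end{tabular}
\end{table}

\subsection{Our contributions}
The algorithm and both theorems below are due to Sakaue \cite{Sak26}; our contribution is the proof.
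\begin{enumerate}[leftmargin=*]
  \item \textbf{Potential-free proof.} A single construction (Lemma~\ref{lem:family}) replaces the cumulative-potential inequality, the elliptical potential lemma, and the operator identity on which they depend \cite[Lemmas~2 and~3, Proposition~1]{Sak26}. Table~\ref{tab:comparison} compares the ingredients.
  \item \textbf{Full strength.} We obtain both parts of the main theorem (Theorem~\ref{thm:main}) in an arbitrary Hilbert space, and hence also the bound for suboptimal feedback (Theorem~\ref{thm:robust}). No result from online learning is assumed.
\end{enumerate}

\textbf{Our core idea: exploiting orthogonality.\;}
We give each residual a fresh coordinate of its own and orthogonalize the resulting vectors in order of arrival.
The preference $u$, padded with its per-round regrets, is orthogonal to all of them.
Now consider the all-ones vector in the fresh coordinates, whose squared length is $T$.
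The learner's rule forces the $T$ orthogonalized residuals to account for at least $T-\log\det(\Id_T+\lambda^{-1}K_T)$ of this squared length.
The padded preference accounts for exactly $R_T(u)^2/\norm{u}_{A_T}^2$, and this must fit in what is left.

\textbf{Organization.\;}
After discussing earlier work in Section~\ref{sec:related}, we fix the setting in Section~\ref{sec:setup}.
Section~\ref{sec:method} contains the proof of the main theorem, and Section~\ref{sec:robust} treats suboptimal feedback.

\subsection{Related work}\label{sec:related}
B\"armann et al.~\cite{BPS17} obtained $O(\sqrt T)$ regret for this problem.
Logarithmic bounds followed from geometric methods \cite{GGK21,BFL25}, from the Online Newton Step \cite{STBO25}, and from CoRectron \cite{Sak26}.
In the unit ball of $\R^d$, the regret has since been reduced to $O(d)$ \cite{Cai26} and then to $O(\sqrt d)$ \cite{Sak26b,Gup26,Zho26}.
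Those improvements concern other algorithms and do not give the Hilbert-space guarantee for CoRectron studied here.

The analysis in \cite{Sak26} is the closest to ours and descends from that of the second-order perceptron \cite{CCG05}.
Orabona et al.~\cite[Lemma~1]{OCC15} give a streamlined treatment of such algorithms by convex duality.
With quadratic regularizers, their argument telescopes the same potential and ends at the sum $\sum_t\ip{g_t}{A_t^{-1}g_t}$, so it still needs the elliptical potential lemma to reach the determinant.
The theorem can also be deduced from the kernel ridge regression identity of Zhdanov and Kalnishkan \cite[Theorem~1]{ZK13}, which is implicit in \cite{AW01}, together with their product formula for the determinant.
That route moves the work into the identity, which they prove by Gaussian-process likelihoods and by Bayesian aggregation.

Our construction uses two classical ideas.
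Adding one coordinate per example, and padding the comparator accordingly, is the device by which Freund and Schapire \cite{FS99} handle inseparable data for the perceptron.
Orthogonalizing observations in time order is the innovations method of least-squares estimation \cite{Kai68,KSH00}.
The corresponding Cholesky factorization also appears in \cite[Appendix~F]{Sak26}, as a tool for implementation.
What we add is to put the comparator in the same orthogonal family as the innovations, so that the regret bound becomes an instance of Bessel's inequality.
We are not aware of an earlier proof along these lines.

\section{Problem setting and background}\label{sec:setup}
We work in the model of \cite{Sak26}.
The space $\VV$ is a real Hilbert space of any dimension, and $u\in\VV$ is fixed and hidden.
In each round $t=1,\dots,T$, the learner receives a nonempty weakly compact set $\X_t\subseteq\VV$, recommends $\hat x_t\in\X_t$, and is then shown the user's action $x_t\in\X_t$.
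We write
\[
  g_t\coloneqq\hat x_t-x_t,\qquad r_t\coloneqq-\ip{u}{g_t},\qquad R_T(u)\coloneqq\sum_{t=1}^T r_t .
\]
The next two assumptions apply only where we invoke them.
\begin{assumption}[Optimal feedback]\label{ass:opt}
Each $x_t$ maximizes $\ip{u}{\cdot}$ over $\X_t$.
\end{assumption}
\begin{assumption}[Bounded utility gaps]\label{ass:bdd}
A constant $B>0$ satisfies $\ip{u}{x-x'}\le B$ whenever $x$ and $x'$ lie in the same set $\X_t$.
\end{assumption}

\textbf{Notation.\;}
The identities on $\VV$ and $\R^T$ are $\Id$ and $\Id_T$, and $e_1,\dots,e_T$ is the standard basis of $\R^T$.
The operator $g\otimes g$ sends $v$ to $\ip{v}{g}g$, and $\norm{v}_A^2=\ip{v}{Av}$.
The direct sum $\VV\oplus\R^T$ has the inner product $\ip{(v,a)}{(w,b)}=\ip{v}{w}+a^\top b$.

\textbf{Bessel's inequality.\;}
For any vector $z$ and finitely many nonzero, pairwise orthogonal vectors $q_i$,
\[
  \sum_i\frac{\ip{z}{q_i}^2}{\norm{q_i}^2}\le\norm{z}^2 .
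\]
Indeed, the gap between the two sides is the squared norm of $z-\sum_i\ip{z}{q_i}q_i/\norm{q_i}^2$.

\section{CoRectron via Bessel's inequality}\label{sec:method}
We first recall the algorithm and then prove its guarantee.

\subsection{Algorithm description}
Given $\lambda>0$, CoRectron \cite[Algorithm~1]{Sak26} keeps
\[
  A_t=\lambda\Id+\sum_{s=1}^t g_s\otimes g_s
  \qquad\text{and}\qquad
  \zeta_t=\sum_{s=1}^t g_s,
\]
and in round $t$ it chooses, with arbitrary tie-breaking,
\[
  \hat w_t=-A_{t-1}^{-1}\zeta_{t-1}
  \qquad\text{and}\qquad
  \hat x_t\in\argmax_{x\in\X_t}\ip{\hat w_t}{x}.
\]
Each $A_t$ is self-adjoint.
It is invertible because it is positive definite on the finite-dimensional span of $g_1,\dots,g_t$ and equals $\lambda\Id$ on the orthogonal complement.

\subsection{Main regret bound}
Let $K_T\coloneqq(\ip{g_s}{g_t})_{s,t=1}^T$ and $H_T\coloneqq\log\det(\Id_T+\lambda^{-1}K_T)$.
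Since $K_T$ is positive semidefinite, $H_T\ge0$.

\begin{theorem}[{Main regret bound; \cite[Theorem~1]{Sak26}}]\label{thm:main}
For every $\lambda>0$ and $u\in\VV$, the regret of CoRectron satisfies
\begin{equation}\label{eq:first}
  R_T(u)\le\norm{u}_{A_T}\sqrt{H_T}.
\end{equation}
Under Assumptions~\ref{ass:opt} and~\ref{ass:bdd}, it also satisfies
\begin{equation}\label{eq:second}
  R_T(u)\le BH_T+\norm{u}\sqrt{\lambda H_T}.
\end{equation}
\end{theorem}

\begin{proof}
Write $R=R_T(u)$ and assume $u\ne0$, as otherwise $R=0$.
Lemma~\ref{lem:family} below gives a vector $z$ with $\norm{z}^2=T$ and pairwise orthogonal vectors $q_0,q_1,\dots,q_T$ such that
\begin{align}
  &\ip{z}{q_0}=R\quad\text{and}\quad\norm{q_0}=\norm{u}_{A_T},\tag{a}\label{eq:a}\\
  &\ip{z}{q_t}\ge1\quad\text{for $t=1,\dots,T$},\tag{b}\label{eq:b}\\
  &\textstyle\prod_{t=1}^T\norm{q_t}^2=\det(\Id_T+\lambda^{-1}K_T).\tag{c}\label{eq:c}
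\end{align}
These vectors are nonzero by \eqref{eq:a} and \eqref{eq:b}.
Bessel's inequality, together with \eqref{eq:a} and $1-1/x\le\log x$, yields
\[
  \frac{R^2}{\norm{u}_{A_T}^2}
  \overset{\text{Bessel}}{\le}
  T-\sum_{t=1}^T\frac{\ip{z}{q_t}^2}{\norm{q_t}^2}
  \overset{\eqref{eq:b}}{\le}
  \sum_{t=1}^T\Bigl(1-\frac1{\norm{q_t}^2}\Bigr)
  \le\sum_{t=1}^T\log\norm{q_t}^2
  \overset{\eqref{eq:c}}{=}H_T,
\]
which proves \eqref{eq:first}.

We pass to \eqref{eq:second} by the self-bounding step of \cite{Sak26}.
The assumptions give $0\le r_t\le B$, so $\norm{u}_{A_T}^2=\lambda\norm{u}^2+\sum_t r_t^2\le\lambda\norm{u}^2+BR$.
Only the case $R>BH_T$ needs an argument, and there \eqref{eq:first} implies
\begin{equation}\label{eq:solve}
  (R-BH_T)^2\le R^2-BH_TR\le\lambda\norm{u}^2H_T.
\end{equation}
Taking square roots gives \eqref{eq:second}.
\end{proof}

\subsubsection{Orthogonal family}
It remains to write down the vectors.

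\begin{lemma}[Orthogonal family]\label{lem:family}
Let $z=(0,\,e_1+\dots+e_T)\in\VV\oplus\R^T$.
There are pairwise orthogonal vectors $q_0,\dots,q_T\in\VV\oplus\R^T$ satisfying \eqref{eq:a}, \eqref{eq:b}, and \eqref{eq:c}.
\end{lemma}

\begin{proof}
For $t=1,\dots,T$, put $v_t=(g_t/\sqrt\lambda,\,e_t)$ and $h_t=A_{t-1}^{-1}g_t$.
Define
\begin{align*}
  q_0&\coloneqq\Bigl(\sqrt\lambda\,u,\ -\sum_{s\le T}\ip{u}{g_s}e_s\Bigr),\\
  q_t&\coloneqq\Bigl(\sqrt\lambda\,h_t,\ e_t-\sum_{s<t}\ip{h_t}{g_s}e_s\Bigr)
     =v_t-\sum_{s<t}\ip{h_t}{g_s}v_s .
\end{align*}
The last equality is the definition of $h_t$, written as $\lambda h_t=g_t-\sum_{s<t}\ip{h_t}{g_s}g_s$.

For $s<t$ we have $\ip{q_t}{v_s}=\ip{h_t}{g_s}-\ip{h_t}{g_s}=0$, and in the same way $\ip{q_0}{v_s}=0$ for all $s$.
Since $q_s\in\operatorname{span}(v_1,\dots,v_s)$ for $s\ge1$, the vectors $q_0,\dots,q_T$ are pairwise orthogonal.

Property \eqref{eq:a} can be read off from $q_0=(\sqrt\lambda\,u,\,(r_1,\dots,r_T))$.

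Property \eqref{eq:b} holds because $\hat x_t$ maximizes $\ip{\hat w_t}{\cdot}$ over a set containing $x_t$:
\[
  \ip{z}{q_t}=1-\ip{A_{t-1}^{-1}g_t}{\zeta_{t-1}}=1+\ip{\hat w_t}{\hat x_t-x_t}\ge1 .
\]

For \eqref{eq:c}, note that $v_1,\dots,v_T$ have Gram matrix $M=\Id_T+\lambda^{-1}K_T$, and that $q_1,\dots,q_T$ arise from them through a triangular matrix $C$ with unit diagonal.
Hence $CMC^\top=\operatorname{diag}(\norm{q_1}^2,\dots,\norm{q_T}^2)$, and taking determinants finishes the proof.
\end{proof}

\textbf{Comparison with the prior approach.\;}
The following observations are not needed for the proof, but they show where the saving comes from.
The analysis in \cite{Sak26} works with $\mu_t=\ip{g_t}{A_{t-1}^{-1}g_t}$ and $\nu_t=-\ip{\hat w_t}{g_t}$.
In our terms, $1+\mu_t=\ip{q_t}{v_t}=\norm{q_t}^2$ and $1-\nu_t=\ip{z}{q_t}$, so the same numbers underlie both proofs.
There, one calculation shows that $1+\mu_t$ is the denominator in the increment of the potential $\ip{\zeta_t}{A_t^{-1}\zeta_t}$, and a second shows that it is also a ratio of consecutive determinants.
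Here, a squared length plays both roles automatically: it normalizes a projection, and it is a factor of a squared volume.
We therefore never evaluate $\norm{q_t}$, and never compare $A_t^{-1}$ with $A_{t-1}^{-1}$.

\section{Robustness to suboptimal feedback}\label{sec:robust}
Inequality \eqref{eq:first} requires only that each $x_t$ be feasible, so the robust guarantee of \cite{Sak26} follows as well.
Let $\delta_t\coloneqq\max_{x\in\X_t}\ip{u}{x-x_t}$ and $\Delta_T(u)\coloneqq\sum_{t=1}^T\delta_t$.
The estimate of $r_t^2$ used below comes from \cite[proof of Theorem~4.1]{STBO25}.

\begin{theorem}[{Robust bound; \cite[Theorem~2]{Sak26}}]\label{thm:robust}
Under Assumption~\ref{ass:bdd} alone, CoRectron with any $\lambda>0$ satisfies
\[
  R_T(u)\le BH_T+\norm{u}\sqrt{\lambda H_T}+\sqrt{2B\Delta_T(u)H_T}.
\]
\end{theorem}

\begin{proof}
Both $x_t$ and $\hat x_t$ are feasible, so $\delta_t\ge\max\{0,-r_t\}$ and $r_t^2\le B|r_t|\le B(r_t+2\delta_t)$.
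Summing gives $\norm{u}_{A_T}^2\le\lambda\norm{u}^2+2B\Delta_T(u)+BR_T(u)$.
Thus, if $R_T(u)>BH_T$, then \eqref{eq:solve} holds with $\lambda\norm{u}^2+2B\Delta_T(u)$ in place of $\lambda\norm{u}^2$.
Take square roots and use $\sqrt{a+b}\le\sqrt a+\sqrt b$.
\end{proof}

\section{Conclusion}
The regret bound of CoRectron follows from Bessel's inequality for one explicit orthogonal family, and the argument is the same in finite and infinite dimensions.
Since the statements are unchanged, their applications to linear and kernelized models \cite[Section~5]{Sak26} carry over.
For example, if $\VV=\R^d$ and $\norm{g_t}\le X$, then $K_T$ has at most $d$ nonzero eigenvalues, each at most $TX^2$.
Hence $H_T\le d\log(1+TX^2/\lambda)$, and \eqref{eq:second} is the $O(d\log T)$ bound.

Our proof does not improve this rate.
We leave open whether orthogonality can also shorten the analyses of the algorithms with horizon-independent regret \cite{Cai26,Gup26,Zho26}.

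\begin{thebibliography}{99}

\bibitem{AW01}
K.~S. Azoury and M.~K. Warmuth.
Relative loss bounds for on-line density estimation with the exponential family of distributions.
\emph{Machine Learning}, 43(3):211--246, 2001.

\bibitem{BPS17}
A.~B\"armann, S.~Pokutta, and O.~Schneider.
Emulating the expert: Inverse optimization through online learning.
In \emph{International Conference on Machine Learning}, pages 400--410, 2017.

\bibitem{BFL25}
O.~Besbes, Y.~Fonseca, and I.~Lobel.
Contextual inverse optimization: Offline and online learning.
\emph{Operations Research}, 73(1):424--443, 2025.

\bibitem{Cai26}
Y.~Cai, A.~Gupta, V.~Gupta, G.~Guruganesh, Y.~Jiang, C.~Liaw, A.~Mehta, R.~Paes~Leme, G.~Velegkas, and D.~Wang.
Efficient online inverse optimization with $O(d)$ regret.
arXiv:2609.13440, 2026.

\bibitem{CCG05}
N.~Cesa-Bianchi, A.~Conconi, and C.~Gentile.
A second-order perceptron algorithm.
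\emph{SIAM Journal on Computing}, 34(3):640--668, 2005.

\bibitem{FS99}
Y.~Freund and R.~E. Schapire.
Large margin classification using the perceptron algorithm.
\emph{Machine Learning}, 37(3):277--296, 1999.

\bibitem{GGK21}
S.~Gollapudi, G.~Guruganesh, K.~Kollias, P.~Manurangsi, R.~Paes~Leme, and J.~Schneider.
Contextual recommendations and low-regret cutting-plane algorithms.
In \emph{Advances in Neural Information Processing Systems 34}, 2021.

\bibitem{Gup26}
A.~Gupta, G.~Guruganesh, H.~Lin, V.~Mirrokni, R.~Paes~Leme, and D.~P. Woodruff.
Optimal and efficient online inverse optimization.
arXiv:2610.08735, 2026.

\bibitem{Kai68}
T.~Kailath.
An innovations approach to least-squares estimation, Part~I: Linear filtering in additive white noise.
\emph{IEEE Transactions on Automatic Control}, 13(6):646--655, 1968.

\bibitem{KSH00}
T.~Kailath, A.~H. Sayed, and B.~Hassibi.
\emph{Linear Estimation}.
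Prentice Hall, 2000.

\bibitem{OCC15}
F.~Orabona, K.~Crammer, and N.~Cesa-Bianchi.
A generalized online mirror descent with applications to classification and regression.
\emph{Machine Learning}, 99(3):411--435, 2015. arXiv:1304.2994.

\bibitem{Sak26}
S.~Sakaue.
Simple projection-free algorithm for contextual recommendation with logarithmic regret and robustness.
arXiv:2603.20826, 2026.

\bibitem{Sak26b}
S.~Sakaue.
Tight regret bound for online inverse linear optimization via multiscale matrix weights.
arXiv:2609.26978, 2026.

\bibitem{STBO25}
S.~Sakaue, T.~Tsuchiya, H.~Bao, and T.~Oki.
Online inverse linear optimization: Efficient logarithmic-regret algorithm, robustness to suboptimality, and lower bound.
In \emph{Advances in Neural Information Processing Systems 38}, 2025.

\bibitem{ZK13}
F.~Zhdanov and Y.~Kalnishkan.
An identity for kernel ridge regression.
\emph{Theoretical Computer Science}, 473:157--178, 2013. arXiv:1112.1390.

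\bibitem{Zho26}
Z.~Zhou.
Online inverse linear optimization with optimal regret rates and quadratic overhead per round.
arXiv:2612.23967, 2026.

\end{thebibliography}

\end{document}
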